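# Lower bounds on the sample size for local solutions of sparsity-penalized sample average approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Wang, Yao, Li and Ye showed that local solutions of sample average approximation with a folded concave penalty need a sample size only poly-logarithmic in the dimension $p$. The price is a worse dependence on the accuracy $\epsilon$. We show that, in the worst case, such a price must be paid. The setting is theirs: smooth convex costs on a box, subgaussian noise, an $s$-sparse minimizer, no strong convexity, and a penalty whose concavity exceeds the coordinate-wise curvature of the cost. We prove two main results for small $\epsilon$. First, for $p\ge s^2/\epsilon$, every algorithm that makes $e^{o(s)}$ oracle queries and returns a local solution needs order $s^2/\epsilon^3$ samples, however it is initialized and tuned. The same bound holds for estimators refitted on their support, and for these it is attained up to a logarithm. Second, for $p\ge s^5/\epsilon^4$ and Lipschitz constant $\sqrt p$, the sample size needed for all local solutions no worse than the origin to be $\epsilon$-optimal has exact order $s^{5/2}\epsilon^{-4}\ln p$. The published bound can therefore be improved by one logarithmic factor and no more.

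**Keywords** Sample average approximation · Folded concave penalty · Sample complexity · Oracle complexity

**Mathematics Subject Classification** 90C15 · 90C26 · 90C60 · 62J07

## 1 Introduction

Consider the convex stochastic program

$$\min_{x\in\mathcal X}\ \{F(x):=\mathbb E[f(x,W)]\},\qquad \mathcal X=[0,1]^p, \tag{1}$$

and suppose that it has a minimizer $x^{\min}$ with at most $s$ nonzero entries. Call $x$ *$\epsilon$-optimal* if $F(x)-F(x^{\min})\le\epsilon$. The sample average approximation (SAA) minimizes $F_n(x):=\frac1n\sum_{j=1}^n f(x,W^j)$ for an i.i.d. sample $W^1,\dots,W^n$. Its classical guarantee asks for about $p/\epsilon^2$ samples [18].

To exploit sparsity, Liu, Wang, Yao, Li and Ye [13] proposed the regularized SAA (RSAA)

$$\min_{x\in\mathcal X}\ \Big\{F_{n,\lambda}(x):=F_n(x)+\sum_{i=1}^pP_\lambda(x_i)\Big\},\qquad P_\lambda(t):=\int_0^t\Big(\lambda-\frac ua\Big)_+du, \tag{2}$$

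where $P_\lambda$ is the minimax concave penalty (MCP) [20]. Since (2) is nonconvex, they study points that satisfy a second-order necessary condition called the S³ONC. They prove that every such point with $F_{n,\lambda}(x)\le F_{n,\lambda}(0)$ is $\epsilon$-optimal with high probability once

$$n\gtrsim \frac{s^{5/2}}{\epsilon^4}\Big(\ln\frac p\epsilon\Big)^2. \tag{3}$$

In their experiments local and global solutions perform almost identically, and they suggest that their local bounds may be loose, at least for the problems tested. Liu, Ye and Lee [14] later reduced the power of $1/\epsilon$ from four to three, in a closely related unconstrained setting, by initializing at the Lasso.

This leaves two questions. Are the exponents in (3) real? Could a better initialization, or a different solver, reach the classical power two? We show that the exponents are real, and that no black-box solver with subexponentially many queries improves on the power three. Table 1 summarizes the results.

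**Table 1** Worst-case sample sizes, up to absolute constants, for curvature bound $H=1$ and small $\epsilon$. Here $L$ is the Lipschitz constant and $\Lambda=\ln(pL/\epsilon)$.

| Solution | Sufficient | Necessary | Range of the lower bound |
|---|---|---|---|
| Global minimizer of (2) | $s\epsilon^{-2}\Lambda$ | | |
| Local or refitted solution found with $e^{o(s)}$ queries | $s^2\epsilon^{-3}\Lambda$ (refitted, $O(p^2/\epsilon)$ queries) | $s^2\epsilon^{-3}$ (Theorem 1) | $p\ge s^2/\epsilon$, $L=2$ |
| All local solutions no worse than $0$ | $s^{5/2}\epsilon^{-4}\Lambda$ | $s^{5/2}\epsilon^{-4}\ln p$ (Theorem 2) | $p\ge s^5/\epsilon^4$, $L=\sqrt p$ |
| Limit points of projected gradient descent from $0$ | | $s^{5/2}\epsilon^{-4}$ (Theorem 3) | $p\ge s^{5/2}/\epsilon^2$, $L=2s^{1/4}$ |

The lower bounds are our contribution. The upper bounds follow from the arguments of [13, 14] with retuned parameters and from standard complexity penalization [3]. We prove them so that both sides refer to the same problem class.

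The closest earlier lower bound is due to Zhang, Wainwright and Jordan [21]. For least squares with a separable penalty, they exhibit local minima with prediction error of order $n^{-1/2}$, and show that randomly initialized local descent finds such minima. Our bounds correspond to the slower rates $n^{-1/3}$ and $n^{-1/4}$, and Theorem 1 places no restriction on how the algorithm moves.

A second line of work concerns the support size in deterministic problems. Order $s^2/\epsilon$ nonzeros suffice for smooth convex minimization [17], and order $1/\epsilon$ can be necessary when no sparser solution exists [11]. Barriers to finding sparse solutions that do exist are studied in [2, 9, 12]. Overfitting of the unpenalized SAA is studied in [5, 8]. To our knowledge, none of these works gives a lower bound for RSAA with a power of $1/\epsilon$ above two.

We borrow three ideas: hiding a random subset from an oracle, as in submodular optimization [19]; entropic smoothing [16]; and the $d/\epsilon^2$ sample cost of linear noise on a $d$-dimensional box [1, 6].

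Section 2 gives the assumptions, Sect. 3 states the results and Sect. 4 proves them. Section 5 describes a solution scheme matching Theorem 1, and Sect. 6 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzeros, $\mathbf 1_S$ for the indicator vector of $S$, and $\partial_i$ for $\partial/\partial x_i$. A *sign* is a uniform random element of $\{-1,1\}$. Constants are not optimized.

## 2 Settings and necessary conditions

### 2.1 Assumptions

For integers $1\le s\le p$ and reals $0<H\le1$ and $L\ge2$, let $\mathcal P(p,s,H,L)$ be the class of problems (1) that satisfy the following.

**Assumption A**

- **A.1** $\mathbb E\exp(t[f(x,W)-F(x)])\le e^{t^2/2}$ for all $x\in\mathcal X$ and $t\in\mathbb R$.
- **A.2** Each $f(\cdot,w)$ is $L$-Lipschitz on $\mathcal X$.
- **A.3** Each $f(\cdot,w)$ is convex and twice continuously differentiable, and $\partial_i^2f\le H$ on $\mathcal X$ for all $i$.
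- **A.4** $F$ has a minimizer $x^{\min}$ with $\|x^{\min}\|_0\le s$. Each $f(\cdot,w)$ is $2$-Lipschitz on the points of $\mathcal X$ whose support lies in that of $x^{\min}$.

This is the convex setting of [13] with $\sigma=R=1$, $L_\mu=L$, $L_{\mu,s}=2$, $L_{\mathcal H}=H$ and $\hat\varepsilon=0$.

**Condition B** $\lambda>0$ and $0<a<1/H$.

Reference [13] also requires $a\le1$.

### 2.2 Necessary conditions for local minimality

A point $x\in\mathcal X$ satisfies the *significant subspace second-order necessary condition* (S³ONC) if

- $\langle\nabla F_{n,\lambda}(x),x'-x\rangle\ge0$ for all $x'\in\mathcal X$, and
- $\partial_i^2F_{n,\lambda}(x)\ge0$ whenever $0<x_i<\min\{1,a\lambda\}$.

Every local minimizer of (2) satisfies it. Under Condition B the second derivative above is at most $H-1/a<0$. Hence, as observed in [13], every S³ONC solution obeys

$$x_i\notin(0,\min\{1,a\lambda\})\quad\text{for all } i. \tag{4}$$

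Our first theorem covers two wider classes of points, neither of which refers to a tuning parameter.

**Definition 1** Let $x\in\mathcal X$.

- $x$ is *$\epsilon$-refitted* if $F_n(x)\le F_n(x')+\epsilon$ for every $x'\in\mathcal X$ whose support lies in that of $x$.
- $x$ is *$H$-folded* if no coordinate satisfies both $0<x_i<1$ and $0<-\partial_iF_n(x)<Hx_i$.

Any method that selects variables and then solves the SAA on them to accuracy $\epsilon$ returns an $\epsilon$-refitted point. Lemma 1 below shows that S³ONC solutions are $H$-folded under Condition B. So are local minimizers for the SCAD penalty [7] when $a-1<1/H$, which includes the usual choice $a=3.7$ when $H=1/3$.

### 2.3 The oracle model

An algorithm receives the sample, the class parameters, $\epsilon$ and the law of $W$. A *query* at $x\in\mathcal X$ returns the value, gradient and Hessian of $f(\cdot,w)$ at $x$, for every $w$. The algorithm may be adaptive and randomized, and its computation between queries is unrestricted.

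## 3 Major results

### 3.1 A lower bound for all solution schemes

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $1\le s\le p$, $0<H\le1$, $0<\epsilon\le c\min\{1,Hs\}$ and*

$$n\le \frac c{\epsilon^2}\min\Big\{p,\ \frac{Hs^2}{\epsilon}\Big\}.$$

*For every algorithm that makes at most $N$ queries, there is a problem in $\mathcal P(p,s,H,2)$, with $\nabla^2f\preceq HI$ on $\mathcal X$, on which its output $\hat x$ satisfies*

$$\mathbf P\big[\hat x\text{ is }\epsilon\text{-optimal, and is }\epsilon\text{-refitted or }H\text{-folded}\big]\le (N+2)e^{-cs}.$$

*Proof* See Sect. 4.2.3. □

**Remark 1** The algorithm may choose $(a,\lambda)$ from the data subject to Condition B, follow a regularization path, or restart many times. The theorem excludes all polynomial query counts when $s/\ln(p/\epsilon)\to\infty$. In that regime, and up to dimension $Hs^2/\epsilon$, an efficiently solved RSAA needs as many samples as the plain SAA, up to a logarithm.

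**Remark 2** The problems in Theorem 1 are themselves easy. Averaged projected stochastic gradient descent from $0$ has expected gap at most $2\sqrt{s/n}$ on $\mathcal P(p,s,H,2)$ [15]. The global minimizer of (2) is nearly as good, by Proposition 1. The extra factor $Hs/\epsilon$ appears when the output must be both cheap to compute and a local or refitted solution.

### 3.2 Lower bounds for solutions initialized at zero

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For $s\ge2$, $0<\epsilon\le c$ and $p\ge s^5/\epsilon^4$, there is a problem in $\mathcal P(p,s,1,\sqrt p)$, with a unique minimizer, such that for each*

$$n\le c\,s^{5/2}\epsilon^{-4}\ln p$$

*the following holds with probability at least $0.9$. For every $\lambda>0$ and $0<a\le1$, problem (2) has a local minimizer $x$ with*

$$F_{n,\lambda}(x)\le F_{n,\lambda}(0)\qquad\text{and}\qquad F(x)-F(x^{\min})\ge2\epsilon .$$

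*Proof* See Sect. 4.2.4. □

The same exponents arise for a standard algorithm. Let $\Pi$ be the Euclidean projection onto $\mathcal X$, and consider

$$x^0=0,\qquad x^{t+1}=\Pi\big(x^t-\eta_t\nabla F_{n,\lambda}(x^t)\big),\qquad \eta_t>0,\quad \sum_t\eta_t=\infty. \tag{5}$$

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For $s\ge2$, $0<\epsilon\le c$ and $p\ge s^{5/2}/\epsilon^2$, there is a problem in $\mathcal P(p,s,1,2s^{1/4})$, with $\nabla^2f\preceq I$ on $\mathcal X$, such that for each $n\le c\,s^{5/2}\epsilon^{-4}$ the following holds with probability at least $0.9$. For every $\lambda>0$, every $0<a\le1$ and every choice of step sizes in (5),*

$$F(x^t)-F(x^{\min})\ge2\epsilon\quad\text{for all sufficiently large } t.$$

*Proof* See Sect. 4.2.5. □

In both theorems one event covers all parameter values, so choosing $(a,\lambda)$ by cross-validation does not help.

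### 3.3 Matching sample size estimates

**Proposition 1** *There is an absolute constant $C$ with the following property. Consider a problem in $\mathcal P(p,s,H,L)$. Let $0<\epsilon\le\min\{1,Hs\}$, $0<\alpha<1$, $a=1/(2H)$ and $\Lambda=\ln\frac{pL}{\epsilon\alpha}$. Each of the following holds with probability at least $1-\alpha$.*

1. *If $\lambda=\sqrt{\epsilon/(as)}$ and $n\ge Cs\Lambda/\epsilon^2$, then every global minimizer of (2) is $\epsilon$-optimal.*
2. *If $\lambda=\epsilon/(4s)$, $\Gamma\ge\epsilon$ and $n\ge C\Gamma Hs^2\Lambda/\epsilon^4$, then every S³ONC solution with $F_{n,\lambda}(x)\le F_n(x^{\min})+\Gamma$ is $\epsilon$-optimal.*

*Proof* See Sect. 4.2.6. □

**Remark 3** By A.4, $F_{n,\lambda}(0)\le F_n(x^{\min})+2\sqrt s$. Part 2 with $\Gamma=2\sqrt s$ therefore covers all S³ONC solutions no worse than the origin. In the range of Theorem 2, with $\alpha=0.1$, we have $\Lambda=O(\ln p)$. The worst-case sample size for these solutions, under the best tuning, is thus

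$$\Theta\big(s^{5/2}\epsilon^{-4}\ln p\big).$$

**Remark 4** Since $P_\lambda(t)\le\lambda t$, a minimizer $x$ of the Lasso objective $F_n+\lambda\|\cdot\|_1$ satisfies $F_{n,\lambda}(x)\le F_n(x^{\min})+\lambda s$. Part 2 with $\Gamma=\epsilon$ then shows that $O(Hs^2\Lambda/\epsilon^3)$ samples suffice for S³ONC solutions reached by descent from the Lasso. This recovers the power three of [14] on the box. Theorem 1 shows that, for $p\ge Hs^2/\epsilon$, no method with $e^{o(s)}$ queries improves on it by more than $O(\Lambda)$.

## 4 Technical proofs

### 4.1 Some preliminary results

We use two standard inequalities.

- *Hoeffding's inequality* [10]. An average of $m$ independent variables with values in an interval of length $\Delta$ falls at least $t$ below its mean with probability at most $e^{-2mt^2/\Delta^2}$. The same holds for the upper tail, and for sampling without replacement.
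- *Bounded differences* [4, Sect. 6.1]. If changing the $i$th of several independent variables changes $Y$ by at most $c_i$, then $\mathbb E e^{t(Y-\mathbb EY)}\le\exp(t^2\sum_ic_i^2/8)$.

**Lemma 1** *Suppose A.3 holds with $H\le1$. Under Condition B, every S³ONC solution of (2) is $H$-folded. So is every local minimizer of (2) when $P_\lambda$ is replaced by the SCAD penalty with $a-1<1/H$.*

*Proof* If $0<x_i<1$, stationarity gives $-\partial_iF_n(x)=P_\lambda'(x_i)$. For the MCP, (4) forces $x_i\ge a\lambda$, so this derivative is zero.

For the SCAD there are three cases. If $x_i\le\lambda$, then $P_\lambda'(x_i)=\lambda\ge Hx_i$. On $(\lambda,a\lambda)$ we have $P_\lambda''=-1/(a-1)<-H$, so a local minimizer has no coordinate there. If $x_i\ge a\lambda$, then $P_\lambda'(x_i)=0$. □

**Lemma 2** *Let $Z$ be the sum of $n$ independent signs, divided by $\sqrt n$.*

(a) *Among $d$ independent copies of $Z$, at least $d/16$ lie in $[-4,-\frac12]$, with probability at least $1-e^{-d/1000}$.*

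(b) *For every integer $1\le b\le n$, $\ \mathbf P[Z\le-\sqrt{b/8}]\ge(3/32)^b$.*

*Proof* We have $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. The Paley–Zygmund inequality and symmetry give $\mathbf P[Z\le-\frac12]\ge3/32$. Since $\mathbf P[Z<-4]\le e^{-8}$, the interval in (a) has probability above $0.09$. Hoeffding's inequality now gives (a).

For (b), split the signs into $b$ blocks, each of size at least $n/(2b)$. Independently, each block sum is at most $-\frac12\sqrt{n/(2b)}$ with probability at least $3/32$. If all of them are, then $Z\le-\sqrt{b/8}$. □

### 4.2 Proof of major results

#### 4.2.1 Sketch of proof

The MCP is flat beyond $a\lambda$. A coordinate past that level is therefore unregularized, and $d$ such coordinates can overfit unless $n\gtrsim d/\epsilon^2$. The task is to force many coordinates past $a\lambda$ although a sparse minimizer exists.

*Step 1* A smoothed count of the nonzeros of a nonnegative vector is concave, so a convex cost can demand that most of $d$ coordinates be nonzero. The curvature bound allows $d\asymp Hs^2/\epsilon$. Lemma 3 plants an $s$-sparse minimizer in such a cost, in a way that a single query almost never detects.

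*Step 2* Lemma 4 shows that an $\epsilon$-optimal point at which the planting is invisible is neither refitted nor folded. Theorem 1 follows.

*Step 3* For Theorems 2 and 3, weak signals force $\lambda\lesssim\epsilon/s$. Each nonzero then incurs a penalty of only $O(\epsilon^2/s^2)$. The origin is suboptimal by order $\sqrt s$, which pays for $s^{5/2}/\epsilon^2$ nonzeros.

#### 4.2.2 Two main lemmas

Assume the hypotheses of Theorem 1. Set

$$\gamma=10^{-3},\qquad K=\gamma^{-3},\qquad d=\min\Big\{p,\ \Big\lfloor \frac{\gamma^5Hs^2}{896\,\epsilon}\Big\rfloor\Big\},\qquad \theta=\frac{\gamma s}{8d}.$$

If $c$ is small enough, then

$$s\le d,\qquad \frac{7K\epsilon}{\theta^2d}\le\frac H2,\qquad \frac{16000\,\epsilon}{d}\le\frac{H\theta}2,\qquad K\epsilon\le\frac14,\qquad n\le\frac d{(4000\,\epsilon)^2}. \tag{6}$$

The cost will depend only on the first $d$ coordinates, so we omit the others.

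Let $\mathrm{Ent}(u)=-u\ln u-(1-u)\ln(1-u)$ and $\pi(t)=\gamma s\,\big(1-\frac t{\gamma s}\big)_+^3$. For an $s$-element set $S\subseteq\{1,\dots,d\}$ and $x\in\mathbb R^d$, define

$$Q_S(x)=\frac1{\theta d}\max_{u\in[0,1]^d}\Big\{\theta\sum_{i=1}^d\mathrm{Ent}(u_i)-\langle u,x\rangle-\pi\Big(\sum_{i\in S}u_i\Big)\Big\}. \tag{7}$$

Define $Q_0$ in the same way without the term $\pi$. Its maximizer and value are

$$u_i^0(x)=\frac1{1+e^{x_i/\theta}},\qquad Q_0(x)=\frac1d\sum_{i=1}^d\ln\big(1+e^{-x_i/\theta}\big).$$

Since $\pi\ge0$, we have $Q_S\le Q_0$ everywhere. Also $Q_0\le\ln2$ on $[0,1]^d$. Finally put

$$g_S=K\epsilon\,(Q_S-4\gamma)_+^3,\qquad g_0=K\epsilon\,(Q_0-4\gamma)_+^3 .$$

**Lemma 3**

(a) *The function $g_S$ is convex and twice continuously differentiable. On $[0,1]^d$,*

$$\nabla^2g_S\preceq\tfrac H2I,\qquad 0\le-\partial_ig_S\le\tfrac14H\theta,\qquad\|\nabla g_S\|\le\tfrac12 .$$

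(b) $g_S(\frac12\mathbf 1_S)=0$.

(c) *Fix $x\in[0,1]^d$ and draw $S$ uniformly. With probability at least $1-e^{-2\gamma^2s}$, the functions $g_S$ and $g_0$ agree on a neighborhood of $x$.*

*Proof* (a) The maximand in (7) is strictly concave. The derivative of $\mathrm{Ent}$ is infinite at both endpoints, while $\pi'$ is bounded on $[0,s]$. So the maximizer $u(x)$ is unique and interior.

Let $G$ be the negative Hessian of the maximand at $u(x)$. Since $\mathrm{Ent}''\le-4$ and $\pi$ is convex and $C^2$, we have $G\succeq4\theta I$. By the implicit function theorem, $u(\cdot)$ is $C^1$ with derivative $-G^{-1}$. Hence

$$\nabla Q_S=-\frac{u(x)}{\theta d},\qquad \|\nabla Q_S\|^2\le\frac1{\theta^2d},\qquad 0\preceq\nabla^2Q_S=\frac{G^{-1}}{\theta d}\preceq\frac I{4\theta^2d}.$$

The map $t\mapsto t_+^3$ is convex, nondecreasing and $C^2$, so $g_S$ is convex and $C^2$. As $Q_S<1$ on the box, the chain rule gives

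$$\nabla^2g_S\preceq\frac{7K\epsilon}{\theta^2d}I,\qquad 0\le-\partial_ig_S\le\frac{3K\epsilon}{\theta d},\qquad\|\nabla g_S\|^2\le\frac{9K^2\epsilon^2}{\theta^2d}.$$

The three claims follow from (6).

(b) Put $t=\sum_{i\in S}u_i$. If $t\ge\gamma s/2$, then $t/2\ge\gamma s/4$. Otherwise $\pi(t)\ge\gamma s/8$. In both cases $t/2+\pi(t)\ge\gamma s/8=\theta d$. Therefore $Q_S(\frac12\mathbf 1_S)\le\ln2-1<0$.

(c) Let $\bar u=\frac1d\sum_iu_i^0(x)$, and suppose first that $\bar u\le2\gamma$. Since $u_i^0(x)\le\frac12$,

$$\ln\big(1+e^{-x_i/\theta}\big)=-\ln\big(1-u_i^0(x)\big)\le(2\ln2)\,u_i^0(x).$$

Thus $Q_S(x)\le Q_0(x)<4\gamma$. Both $g_S$ and $g_0$ then vanish near $x$, for every $S$.

Now suppose that $\bar u>2\gamma$. By Hoeffding's inequality for sampling without replacement, $\sum_{i\in S}u_i^0(x)>\gamma s$ with probability at least $1-e^{-2\gamma^2s}$. This strict inequality persists for $x'$ near $x$. The term $\pi$ then vanishes at $u^0(x')$, so $Q_S(x')=Q_0(x')$. □

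Let $W$ consist of $d$ independent signs, and define

$$f_S(x,w)=g_S(x)+\frac{400\,\epsilon}d\sum_{i=1}^d(2x_i-1)_+^3+\frac{4000\,\epsilon\sqrt n}d\,\langle w,x\rangle. \tag{8}$$

We check that this problem lies in $\mathcal P(p,s,H,2)$.

- By (6), the coefficient of $\langle w,x\rangle$ is at most $d^{-1/2}$. This gives A.1, and the last term is $1$-Lipschitz.
- The middle term has gradient norm at most $2400\,\epsilon\le\frac12$ and Hessian at most $(9600\,\epsilon/d)I\preceq\frac H2I$. With Lemma 3(a), this gives A.2 with $L=2$, A.3, and $\nabla^2f_S\preceq HI$.
- The expectation $F$ is the sum of the first two terms. It is nonnegative and, by Lemma 3(b), vanishes at $x^{\min}=\frac12\mathbf 1_S$. This gives A.4.

Write $Z_i=n^{-1/2}\sum_jW_i^j$ and $J=\{i:-4\le Z_i\le-\frac12\}$. Then

$$F_n(x)=F(x)+\frac{4000\,\epsilon}d\langle Z,x\rangle .$$

**Lemma 4** *Suppose $|J|\ge d/16$. If $x$ is $\epsilon$-optimal for (8) and $g_S(x)=g_0(x)$, then $x$ is neither $\epsilon$-refitted nor $H$-folded.*

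*Proof* From $g_0(x)\le F(x)\le\epsilon$ we get $Q_0(x)\le5\gamma$. Each coordinate with $x_i\le\theta$ contributes at least $\ln(1+e^{-1})/d>1/(4d)$ to $Q_0(x)$. There are therefore at most $20\gamma d=d/50$ such coordinates.

Each coordinate with $x_i\ge\frac34$ contributes at least $50\,\epsilon/d$ to the middle term of (8), so there are at most $d/50$ of these too. Hence

$$J':=\{i\in J:\ \theta<x_i<\tfrac34\}\qquad\text{satisfies}\qquad|J'|\ge\frac d{16}-\frac d{25}\ge\frac d{50}.$$

Raise every coordinate in $J'$ to $1$. The support is unchanged and $g_S$ does not increase. For each raised coordinate, the middle term grows by at most $400\,\epsilon/d$, and the linear term of $F_n$ falls by at least $\frac{4000\epsilon}d\cdot\frac12\cdot\frac14=500\,\epsilon/d$. So $F_n$ falls by at least $100\,\epsilon|J'|/d\ge2\epsilon$, and $x$ is not $\epsilon$-refitted.

For $i\in J'$, the $i$th derivative of the middle term at $x$ lies in $[0,600\,\epsilon/d]$. By Lemma 3(a) and (6),

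$$0<\frac{(2000-600)\,\epsilon}d\le-\partial_iF_n(x)\le\frac{H\theta}4+\frac{16000\,\epsilon}d<H\theta<Hx_i .$$

Thus $x$ is not $H$-folded. □

#### 4.2.3 Proof of Theorem 1

Draw $S$ uniformly, independently of the sample and of the algorithm's random seed. The law of $W$ does not depend on $S$. Let $f_0$ be (8) with $g_0$ in place of $g_S$.

Fix the sample and the seed, and run the algorithm with answers computed from $f_0$. Allow it at most $N$ queries, and assign the output $0$ if it produces none. The query points and the output form a list of at most $N+1$ points that does not depend on $S$.

By Lemma 3(c), with probability at least $1-(N+1)e^{-2\gamma^2s}$, the functions $g_S$ and $g_0$ agree near every point of the list. On that event, induction on the queries shows that the run on $f_S$ is identical to the run on $f_0$. In particular $g_S(\hat x)=g_0(\hat x)$.

By Lemma 2(a), $|J|\ge d/16$ except with probability $e^{-d/1000}\le e^{-s/1000}$. Lemma 4 now bounds the probability in the theorem, averaged over $S$, by $(N+2)e^{-2\gamma^2s}$. Some fixed $S$ satisfies the same bound. □

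#### 4.2.4 Proof of Theorem 2

*The problem.* Set

$$r=\Big\lfloor\frac s2\Big\rfloor,\quad \lambda_0=\frac{2\epsilon}r,\quad k=\Big\lfloor\frac{\sqrt r}{(64\lambda_0)^2}\Big\rfloor,\quad \beta=\frac1{r^{1/4}\sqrt k},\quad\mu=\frac{144\,\epsilon}k,\quad\tau=\frac1{4\sqrt k}.$$

For small $c$, the integer $k$ is within absolute constant factors of $s^{5/2}/\epsilon^2$, and

$$k\ge10^4\sqrt r,\qquad\lambda_0\le\tfrac1{36},\qquad\mu\le\tfrac1k,\qquad\sqrt r\,\beta\ge64\lambda_0. \tag{9}$$

Write $x=(v,y,z)\in[0,1]^r\times[0,1]^r\times[0,1]^m$ with $m=p-2r$. The assumption on $p$ gives $m\ge p/2\ge4k^2$.

Let $\chi$ be the convex $C^2$ function with $\chi=0$ on $(-\infty,0]$, $\chi'(t)=3t^2-2t^3$ on $[0,1]$, and $\chi'=1$ on $[1,\infty)$. Let $W$ consist of $m$ independent signs, and define

$$\rho(y,z)=1-\frac1r\sum_jy_j-\beta\sum_iz_i,\qquad \ell(z,w)=\tau\Big[\langle w,z\rangle+k\,\chi\Big(\frac{2\sum_iz_i-\langle w,z\rangle}k-4\Big)\Big],$$

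$$f(x,w)=\lambda_0\sum_j(1-v_j)+\frac{\sqrt r}{24}\,\rho(y,z)_+^3+\mu\sum_iz_i+\ell(z,w). \tag{10}$$

We have $\ell\ge\tau\langle w,z\rangle$ everywhere. Equality holds near every feasible $z$ with $\|z\|_1\le k$, because the argument of $\chi$ is at most $-1$ at such a point.

*The assumptions.* Each term of (10) is convex and $C^2$. The diagonal second derivatives of the cubic term are at most $1/4$, and those of $\ell$ are at most $14\tau/k\le1/2$. This gives A.3. By (9), every first partial derivative has absolute value at most $1$, which gives A.2.

As a function of $\langle w,z\rangle$, the term $\ell$ has derivative $\tau(1-\chi')\in[0,\tau]$. If $\|z\|_1\ge5k$, the argument of $\chi$ is at least $1$ for all $w$, so $\ell$ does not depend on $w$. Otherwise, flipping $w_i$ changes $\ell$ by at most $2\tau z_i$, and $\tau^2\|z\|^2\le5/16$. Bounded differences gives A.1.

Since $\mathbb E\ell\ge0$, the unique minimizer of $F$ is $x^{\min}=(\mathbf 1,\mathbf 1,0)$, with value $0$. Moreover

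$$F(x)\ge\lambda_0\sum_j(1-v_j)+\mu\|z\|_1. \tag{11}$$

The gradient of $f$ in $(v,y)$ has norm at most $\lambda_0\sqrt r+1/8\le2$. This gives A.4.

*The sample.* Put

$$\xi_i=\frac\tau n\sum_{j=1}^nW_i^j,\qquad b=\min\Big\{n,\Big\lfloor\frac{\ln m}5\Big\rfloor\Big\},\qquad\nu=\tau\sqrt{\frac b{8n}}.$$

Either $b=n$ or $b\ge(\ln m)/10$. So $n/b\le\max\{1,\,20c\,s^{5/2}\epsilon^{-4}\}$. For small $c$ this is at most $k/(512\cdot144^2\epsilon^2)$, which is equivalent to $\mu\le\nu/2$.

By Lemma 2(b), $\mathbf P[\xi_i\le-\nu]\ge(3/32)^b\ge m^{-1/2}$. The number of such indices is binomial with mean at least $\sqrt m\ge2k$. By Chebyshev's inequality it is at least $k$, except with probability $2/k$.

By Hoeffding's inequality and a union bound, except with probability $2/m$,

$$\max_i|\xi_i|\le\tau\min\Big\{1,\,2\sqrt{\frac{\ln m}n}\Big\}\le\tau\sqrt{\frac{40b}n}\le18\nu .$$

Hence, with probability at least $0.9$, there is a set $T$ of $k$ indices such that

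$$\mu+\xi_i\le-\nu/2\quad(i\in T),\qquad|\xi_i|\le18\nu\quad(1\le i\le m). \tag{12}$$

This event does not involve $(a,\lambda)$. We assume it from now on.

*The local minimizers.* The objective separates as $F_{n,\lambda}=\Phi_1(v)+\Phi_2(y,z)$, where $\Phi_1(v)=\sum_j[\lambda_0(1-v_j)+P_\lambda(v_j)]$. It suffices to choose a local minimizer of each part whose value is no larger than at the origin.

Since $\beta k>1$, the cubic term vanishes near $(y,z)=(0,\mathbf 1_T)$. Near that point,

$$\Phi_2(y,z)=\sum_i(\mu+\xi_i)z_i+\sum_iP_\lambda(z_i)+\sum_jP_\lambda(y_j).$$

Using (12) and $P_\lambda\le\lambda^2/2$, we get

$$\Phi_2(0,\mathbf 1_T)\le-\frac{k\nu}2+\frac{k\lambda^2}2. \tag{13}$$

*Case 1: $\lambda>\lambda_0$.* The point $v=0$ is a local minimizer of $\Phi_1$. Pair it with a global minimizer of $\Phi_2$. By (11), $F\ge\lambda_0r=2\epsilon$.

*Case 2: $18\nu<\lambda\le\lambda_0$.* Consider the vertex $(0,\mathbf 1_T)$. By (12), the partial derivatives of $\Phi_2$ there are positive in all coordinates equal to $0$. They are negative in all coordinates equal to $1$, since $P_\lambda'(1)=0$. The vertex is thus a strict local minimizer. By (13),

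$$\Phi_2(0,\mathbf 1_T)\le k\lambda_0^2/2<\sqrt r/24=\Phi_2(0,0).$$

Pair it with a global minimizer of $\Phi_1$. By (11), $F\ge\mu k\ge2\epsilon$.

*Case 3: $\lambda\le\min\{18\nu,\lambda_0\}$.* Now $\lambda^2\le\nu/2$ by (9), so (13) gives $\min\Phi_2\le-k\nu/4$. On the other hand, $\Phi_2(y,z)\ge\langle\xi,z\rangle\ge-18\nu\|z\|_1$ on the whole box. A global minimizer of $F_{n,\lambda}$ therefore has $\|z\|_1\ge k/72$. By (11), $F\ge\mu k/72=2\epsilon$. □

#### 4.2.5 Proof of Theorem 3

Use (10) with $m=k$, and let the cost ignore the remaining $p-2r-k\ge0$ coordinates. Now $\ell=\tau\langle w,z\rangle$ on a neighborhood of the box. Assumptions A.1, A.3 and A.4 and inequality (11) hold as before. In addition,

$$\|\nabla^2f\|\le\frac{\sqrt r}4\Big(\frac1r+\beta^2k\Big)\le\frac12,\qquad \|\nabla f\|\le\lambda_0\sqrt r+\frac18+\frac{r^{1/4}}8+\mu\sqrt k+\frac14\le2s^{1/4}.$$

For small $c$ we have $n<k/(1152\,\epsilon)^2$, that is, $\mu<\tau/(2\sqrt n)$. By Lemma 2(a), with probability at least $0.9$ the set $J=\{i:\mu+\xi_i<0\}$ has at least $k/16$ elements. Assume this event.

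If $\lambda\ge\lambda_0$, then $v^t=0$ for all $t$, and (11) gives $F(x^t)\ge2\epsilon$.

Now let $\lambda<\lambda_0$. Write $\rho_t=\rho(y^t,z^t)$ and $\Sigma_t=\sum_{t'<t}\eta_{t'}$. We have $\rho_t\le1$, $P_\lambda'\ge0$ and $|\xi_i|\le\tau$. So step $t$ raises each $y_j$ by at most $\eta_t/(8\sqrt r)$ and each $z_i$ by at most $\eta_t(\sqrt r\beta/8+\tau)$. Therefore

$$\rho_t-\rho_{t+1}\le\eta_t\Big(\frac1{8\sqrt r}+\frac{\sqrt r\beta^2k}8+\beta k\tau\Big)\le\frac{\eta_t}2 .$$

Since $\rho_0=1$, it follows that $\rho_t\ge\frac12$ whenever $\Sigma_t<1$. For such $t$ and for $i\in J$, (9) gives

$$-\frac{\partial F_{n,\lambda}}{\partial z_i}(x^t)=\frac{\sqrt r\beta}8\rho_t^2-(\mu+\xi_i)-P_\lambda'(z_i^t)\ge2\lambda_0-\lambda\ge\lambda_0 .$$

At the first $t$ with $\Sigma_t\ge1$, we thus have $z_i^t\ge\min\{1,\lambda_0\Sigma_t\}\ge\lambda_0>a\lambda$ for all $i\in J$.

At any point with $z_i\ge a\lambda$, the penalty is flat in $z_i$, so $-\partial F_{n,\lambda}/\partial z_i\ge-(\mu+\xi_i)>0$ for $i\in J$. Because $\sum_t\eta_t=\infty$, each of these coordinates reaches $1$ after finitely many steps and stays there. From then on, (11) gives $F(x^t)\ge\mu k/16=9\epsilon$. □

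#### 4.2.6 Proof of Proposition 1

Let $M=\lceil32L\sqrt p/\epsilon\rceil$ and $\Lambda'=\ln(4pM/\alpha)=O(\Lambda)$. The grid $\{0,\frac1M,\dots,1\}^p$ has at most $(pM)^j$ points with $j$ nonzeros. By A.1, at each of them $|F_n-F|>\sqrt{2(j+1)\Lambda'/n}$ with probability at most $2e^{-(j+1)\Lambda'}$. These probabilities sum, over all grid points, to less than $\alpha$. Assume that none of these events occurs.

Rounding $x$ up to the grid preserves its support and changes $F_n-F$ by at most $\epsilon/16$. Put $\delta=8\Lambda'/(n\epsilon)$. By the inequality of arithmetic and geometric means,

$$|F_n(x)-F(x)|\le\epsilon/8+\delta(\|x\|_0+1)\qquad\text{for all }x\in\mathcal X .$$

With $D(x)=F(x)-F(x^{\min})$ and $D_n(x)=F_n(x)-F_n(x^{\min})$, this yields

$$|D_n(x)-D(x)|\le\epsilon/4+\delta(\|x\|_0+3s). \tag{14}$$

In both parts $a\lambda\le1$. Put $h=a\lambda^2/2$. At any point that satisfies (4), the penalty equals $h\|x\|_0$.

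*Part 1.* Here $h=\epsilon/(2s)$, and $\delta\le\epsilon/(12s)$ if $C$ is large. A global minimizer satisfies $D_n(x)+h\|x\|_0\le hs=\epsilon/2$. Then (14) gives $D(x)\le\epsilon$.

*Part 2.* Here $h=\epsilon^2/(64Hs^2)\le\lambda/2$, and $\delta\le h\epsilon/(12\Gamma)$ if $C$ is large. In particular $\delta\le h/12$ and $3s\delta\le\epsilon/4$.

Let $x$ satisfy (4) and $F_{n,\lambda}(x)\le F_n(x^{\min})+\Gamma$, so that $D_n(x)+h\|x\|_0\le\Gamma$. Since $D\ge0$, (14) gives $\frac h2\|x\|_0\le\Gamma+\epsilon/2$. Hence $\|x\|_0\le3\Gamma/h$. Applying (14) again,

$$D(x')\le D_n(x')+3\epsilon/4\qquad\text{whenever }\|x'\|_0\le\|x\|_0. \tag{15}$$

If $x$ is an S³ONC solution, convexity and the first-order condition give

$$D_n(x)\le\langle\nabla F_n(x),x-x^{\min}\rangle\le\sum_iP_\lambda'(x_i)(x_i^{\min}-x_i)\le\lambda s=\epsilon/4 .$$

By (15), $D(x)\le\epsilon$. □

## 5 A solution scheme that matches Theorem 1

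Remark 4 assumes exact solutions. The following scheme shows that Theorem 1 is also tight within the oracle model. Take the hypotheses and parameters of Proposition 1, Part 2, with $\Gamma=\epsilon$.

1. Minimize $F_n+\lambda\|\cdot\|_1$ over $\mathcal X$ to accuracy $\epsilon/2$.
2. Visit the coordinates in turn. If $0<x_i<a\lambda$, replace $x_i$ by whichever of $0$ and $a\lambda$ gives the smaller value of $F_{n,\lambda}$.
3. Starting from this point, minimize $F_n$ on its support to accuracy $\epsilon$ by projected gradient descent.

After the first step, $F_{n,\lambda}\le F_n(x^{\min})+\epsilon$, as in Remark 4. The second step does not increase $F_{n,\lambda}$, which is concave in each coordinate on $[0,a\lambda]$. Its result satisfies (4), so (15) applies. The third step increases neither $F_n$ nor the support. The output is therefore $\epsilon$-refitted, and it is $2\epsilon$-optimal with probability at least $1-\alpha$.

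By A.3, $\nabla^2F_n\preceq pI$, and $\mathcal X$ has diameter $\sqrt p$. Projected gradient descent with step $1/p$ thus completes the first and third steps in $O(p^2/\epsilon)$ queries. The second step takes at most $2p$.

Running the scheme with $\epsilon/2$ gives an $\epsilon$-optimal, $\epsilon$-refitted point from $O(Hs^2\Lambda/\epsilon^3)$ samples and polynomially many queries. For $p\ge Hs^2/\epsilon$ this is within $O(\Lambda)$ of Theorem 1.

## 6 Conclusion

For convex problems without strong convexity, the sample size of RSAA depends on how it is solved. Up to logarithms, and in the ranges stated above, global optimization succeeds with $s/\epsilon^2$ samples. Any black-box search for a local solution with $e^{o(s)}$ queries needs $s^2/\epsilon^3$. Gradient descent from the origin, run to its limit, needs $s^{5/2}/\epsilon^4$.

These are worst-case statements with small constants, and they do not conflict with the good performance reported in [13] for well-conditioned least squares. The problems in Theorem 1 depend on $n$ and also have dense minimizers, as the assumptions of [13] permit. That theorem does not cover approximately stationary points that are neither refitted nor folded, and Theorem 3 does not cover early stopping. We do not know whether Theorem 3 holds with the factor $\ln p$ when larger Lipschitz constants are allowed.
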